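# Estimation of the Distribution of Two Random Parameters in a Diffusion Equation from Its Mean Output: Indistinguishable Densities and the Limits of Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability of a joint parameter distribution from the mean output of a parabolic system is studied. The system is the one dimensional diffusion equation used as a test problem by Sirlanci, Luczak and Rosen, with a random diffusivity $q_1\in[a,b]$ and an added random elimination rate $q_2\in[c,d]$. On every such rectangle, however small, distinct smooth positive densities are constructed whose mean outputs agree for all inputs and all times. The expectation of a continuous function of $q_1$ can be identifiable only if that function is a polynomial of degree less than $\max(\kappa,1)$, where $\kappa=\lfloor(\sqrt b+\sqrt a)/(2(\sqrt b-\sqrt a))\rfloor$. This condition is also sufficient when $d-c$ is below an explicit threshold. Positive densities of a given Denjoy–Carleman class, truncated to unknown rectangles, are identifiable if and only if the class is quasianalytic. Identifiability also fails without elimination if the second random parameter is the position of the sensor. The examples are obtained from a Fredholm theorem for dilates of a Poisson summation formula.

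*Keywords*: Distribution estimation, Random parameters, Identifiability, Parabolic systems, Poisson summation, Quasianalytic classes.

## 1. Introduction

Transdermal alcohol biosensors record ethanol that has diffused through the skin, and the coefficients governing this transport change from one person and one drinking episode to the next. Sirlanci, Luczak and Rosen [10] proposed to treat such coefficients as random and to fit their joint density, by least squares, to data modeled as the mean output of the population plus noise. They proved subsequential convergence of Galerkin approximations to the estimator. They also obtained consistency under the hypothesis, labeled (e) in their Section 5.3, that the mean output singles out the true density. Their densities lie in finitely parameterized families truncated to rectangles, and they propose estimating the shape of the density as the next step. Asserian, Luczak and Rosen [1] took that step within the Prohorov metric framework of [2], again with identifiability as a hypothesis (A5 in [1]).

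If the diffusivity is the only random parameter, identifiability is easy to check (Example 5.2). If a second parameter is an input gain, as in Example 6.4 of [10], the output is linear in it, and a nonparametric joint density is plainly not identifiable. The question has more substance when the second parameter enters the dynamics. For a random elimination rate, the mean output is equivalent to a weighted sum of infinitely many projections of the density, one for each eigenvalue. Observed separately, these projections would determine the density, by a theorem of Rényi [9]. Counting variables does not settle what their sum determines. Indeed, we shall see that it determines every finite population and every positive analytic density on a rectangle.

In this paper we find the limit of identifiability for this system. Hypothesis (e) holds for injectively parameterized families of positive densities in a quasianalytic class, truncated to rectangles. In every other Denjoy–Carleman class, each such density has the same mean output as a different one (Theorem 4.2). Among smooth densities, at most finitely many moments of the diffusivity survive, and we determine exactly which when the elimination rate has a narrow range (Theorem 4.1 and Corollary 4.1). For the diffusivity range $[2,4]$ used in [10], the mean is then identifiable and the variance is not. We also construct indistinguishable densities for the equations of [10] without an elimination term, when the sensor position is random (Theorem 4.3).

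The closest counterexamples known to us rest on finite relations. Le, Bariletto, Rinaldo and Ho [8] derive non-identifiability of mixtures from partial differential equations that the kernel satisfies in its parameters. Zeng, Waldherr, Ebenbauer and Allgöwer [12] find algebraic obstructions for finite dimensional systems with random initial states. Cârstea [4] constructs radial potentials whose Dirichlet-to-Neumann maps are affinely dependent, so that the expected map does not determine the mean potential. In the model with elimination, the individual responses are linearly independent and satisfy no linear differential equation in the parameters (Example 5.2), so these mechanisms are unavailable. Quasianalytic classes were used for identification in random coefficient regression by Gaillac and Gautier [6], who impose them on the Fourier transform of the distribution.

Our approach draws on two classical ideas. The first is to average a Poisson formula over dilations. This is the co-Poisson summation of Duffin and Weinberger [5], which Burnol [3] related to de Branges' Sonine spaces of functions that vanish near the origin together with their Fourier transforms. The second underlies the approximate functional equation of the zeta function [11, Chapter IV]: at Mellin frequency $R$, only about $|R|^{1/2}$ terms on each side of a Poisson formula matter. We remove those terms by interpolation, at a cost that Gevrey functions can absorb. The resulting Fredholm theorem is, to our knowledge, new.

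The paper is organized as follows. Section 2 describes the model. Section 3 proves the Fredholm theorem, and Section 4 applies it to density estimation. Section 5 contains examples and Section 6 some concluding remarks.

Throughout, $\hat g$ is the unitary Fourier transform, $\check\phi(r)=\phi(-r)$, and $C$ is a constant that may change from line to line. For an open interval $I$, $\mathcal G(I)$ denotes the functions with compact support in $I$ that satisfy $\|\phi^{(n)}\|_\infty\le C^{n+1}(n!)^{10/9}$. This Gevrey class is dense in $C_c^\infty(I)$ and is preserved by analytic multipliers and changes of variable. Its members satisfy $|\hat\phi(s)|\le Ce^{-|s|^{9/10}/C}$.

## 2. The Population Model and Its Mean Output

We consider the system

$$
\begin{aligned}
&x_t=q_1x_{\eta\eta}-q_2x,\qquad 0<\eta<1,\ t>0,\\
&x(t,0)=0,\qquad q_1x_\eta(t,1)=u(t),\qquad x(0,\cdot)=0,\qquad y(t;q)=x(t,1/3).
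\end{aligned}\tag{2.1}
$$

For $q_2=0$ this is the system of Examples 6.1–6.3 in [10]. It belongs to the abstract class treated there, with $V=\{\psi\in H^1(0,1):\psi(0)=0\}$, the form $q_1\int\phi'\psi'+q_2\int\phi\psi$, and point evaluations as input and output functionals.

A *rectangle* will mean a set $Q=[a,b]\times[c,d]$ with $0<a<b$ and $0\le c<d$. If $q$ has density $f$, the data are samples of $\int y(t;q)f(q)\,dq$ plus noise whose distribution does not depend on $f$.

Separation of variables gives $y=G(\cdot;q)*u$, where

$$
G(t;q)=e^{-q_2t}K(q_1t),\qquad K(t)=\sum_{k\ge1}w_ke^{-\lambda_kt},\tag{2.2}
$$

with $\lambda_k=\omega_k^2$, $\omega_k=(k-\frac12)\pi$ and $w_k=2\cos(2\omega_k/3)\in\{1,-2\}$. The function $K$ is bounded, by the method of images (see (4.1)). Put $\ell_k(q)=\lambda_kq_1+q_2$.

**Definition 2.1.** A finite signed measure $\mu$ on a rectangle is *invisible* if $\int G(t;q)\,d\mu(q)=0$ for all $t>0$.

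Two densities that differ by an invisible function have the same mean output for every input. Conversely, a single input detects every other difference.

**Lemma 2.1.** *The following are equivalent.*

1. *$\mu$ is invisible.*
2. *The locally finite measure $\nu=\sum_kw_k(\ell_k)_*\mu$ is zero.*
3. *For some nonzero zero-order hold input with sampling time $\tau$, $\int y(j\tau;q)\,d\mu=0$ for all $j$.*
4. *For some $t_1>0$ and some bounded input that is not a.e. zero on $[0,t_1]$, $\int y(t;q)\,d\mu=0$ on $[0,t_1]$.*

*Proof.* The function $\bar G(t)=\int G(t;q)\,d\mu$ is the Laplace transform of $\nu$. So (2) implies (1), which implies (3) and (4).

Under (3), a triangular system gives $\int_{j\tau}^{(j+1)\tau}\bar G=0$ for all $j\ge0$. These numbers are the moments, in the variable $e^{-\lambda\tau}$, of the finite measure $\lambda^{-1}(1-e^{-\lambda\tau})\,d\nu(\lambda)$. Hence $\nu=0$.

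Under (4), Titchmarsh's convolution theorem shows that $\bar G$ vanishes on an interval. It is analytic for $t>0$, so (1) follows. ∎

## 3. A Fredholm Theorem for Dilates of a Poisson Formula

### 3.1. Spaces and Operators

Call a measure $\beta=\sum_{n\ge1}\beta_n$ a *comb* if $\beta_n=b_n(\delta_{\xi_n}\pm\delta_{-\xi_n})$, where the sign is fixed, $\xi_1>0$, and both $\xi_{n+1}-\xi_n$ and $|b_n|$ lie between positive constants. In this section $\beta$ is any comb whose Fourier transform $\hat\beta=\sum_k\sigma_k$ is also a comb, and $\pm\omega_k$ denote the nodes of $\sigma_k$. Functions of $\xi$ or $\omega$ are complex valued and have the parity of $\beta$. Their $L^2$ norms are taken over $(0,\infty)$.

Define

$$
U_rS(\xi)=e^{-r/2}S(e^{-r}\xi),\qquad \phi\star S=\int\phi(r)U_rS\,dr,\qquad D=-i(\xi\partial_\xi+\tfrac12).
$$

The unitary map $g\mapsto g^\flat$, $g^\flat(v)=e^{v/2}g(e^v)$, turns $\star$ into ordinary convolution and $D$ into $-i\,d/dv$. On functions of $v$ or $r$ we write $D$ for $-i$ times the derivative. We have $\widehat{DS}=-D\hat S$ and $\widehat{\phi\star S}=\check\phi\star\hat S$.

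For $R\in\mathbb R$ and $0\le\gamma\le5$, and for either kind of function, let

$$
\|g\|_{R,\gamma}=\big\|e^{\gamma|D-R|^{4/5}}g\big\|_2 .
$$

For functions of $\xi$ we then have $\|\hat g\|_{-R,\gamma}=\|g\|_{R,\gamma}$. Constants below do not depend on $R$.

Fix $0<\epsilon<1$ and $\rho\in\mathcal G(-\epsilon,\epsilon)$ with $\rho\ge0$, $\rho(0)>0$ and $\int\rho=1$. Since $|s|^{4/5}$ is subadditive, Young's inequality gives

$$
\|(\rho*\theta)\phi\|_{R,\gamma}\le C\|\theta\|_1\|\phi\|_{R,\gamma},\qquad\theta\in L^1(\mathbb R).\tag{3.1}
$$

Taking $\theta=e^{-2v}1_{[v_0,\infty)}$ shows that multiplication by $\xi^{-2}$ is bounded in these norms on functions that vanish in a fixed neighborhood of $0$.

Let $\Pi_m(s)=\prod_{l=1}^m(is+l-\frac12)$. Then $\partial^m\xi^m=\Pi_m(D)$ and $\xi^m\partial^m=(-1)^m\Pi_m(-D)$. Consequently

$$
\widehat{\xi^{2j}\beta}=(-1)^j\Pi_{2j}(D)(\omega^{-2j}\hat\beta).\tag{3.2}
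$$

For $j\ge1$ the measure $(\omega^{-2j}\hat\beta)^\flat$ has total variation at most $C^j$. Therefore

$$
\|\phi\star\xi^{2j}\beta\|_{R,\gamma}\le C^j\|\Pi_{2j}(-D)\phi\|_{R,\gamma},\qquad j\ge1.\tag{3.3}
$$

Let $\mathcal A_\delta$ be the Banach space of sequences $\alpha=(\alpha_j)_{j\ge2}$ of functions supported in $[-\delta,\delta]$ with

$$
\|\alpha\|_{\mathcal A}=\sum_je^{j^{11/10}}\|\alpha_j\|_{0,1/2}<\infty,
$$

and define

$$
T\alpha=\sum_{j\ge2}\alpha_j\star\xi^{2j}\beta .
$$

By (3.3) and the elementary bound

$$
\|D^l\phi\|_2\le(Cl)^{5l/4}\|\phi\|_{0,1/2},\qquad l\ge1,\tag{3.4}
$$

the operator $T$ is bounded from $\mathcal A_\delta$ to $L^2$.

Let $\mathcal S_\delta$ be the closed subspace of those $g\in L^2$ for which $g^\flat$ is supported within distance $\delta$ of $\{\log\xi_n\}$ and $\hat g^\flat$ within distance $\delta$ of $\{\log\omega_k\}$. Then $T\mathcal A_\delta\subset\mathcal S_\delta$. Finally, let $\mathcal X_\delta$ be the Hilbert space of $g\in\mathcal S_\delta$ with $\|g\|_{0,1}<\infty$. We shall show that, after an arbitrarily small enlargement of supports, the range of $T$ contains all but finitely many dimensions of $\mathcal X_\delta$.

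### 3.2. Approximate Inverses

**Lemma 3.1.** *For $N\ge2$, every $g\in\mathcal S_\delta$ has a decomposition, linear in $g$,*

$$
g=\sum_{\xi_n\le N}\phi_n\star\beta_n+g^>,
$$

*with the following properties. The $\phi_n$ are supported in $[-\delta-2\epsilon,\delta+2\epsilon]$. The remainder satisfies $|g^>|\le|g|$ and vanishes for $|\xi|\le N/C$. Moreover $\|\phi_n\|_{R,\gamma}+\|g^>\|_{R,\gamma}\le CN\|g\|_{R,\gamma}$. The same holds for $\hat g$ and $\hat\beta$.*

*Proof.* Let $V_n$ be the set of points within $\delta+\epsilon$ of $\log\xi_n$ whose nearest point in $\{\log\xi_l\}$ is $\log\xi_n$. The functions $\chi_n=\rho*1_{V_n}$ are nonnegative and sum to one on the support of $g^\flat$. Since $\beta_n^\flat=b_n\xi_n^{-1/2}\delta_{\log\xi_n}$, we may take $\phi_n=b_n^{-1}\xi_n^{1/2}(\chi_ng^\flat)(\cdot+\log\xi_n)$. The bounds follow from (3.1). ∎

For $\xi_n\le N$, let

$$
P_n(z)=\frac{z^2}{\xi_n^4}\prod_{\xi_l\le N,\ l\ne n}\frac{z-\xi_l^2}{\xi_n^2-\xi_l^2}.
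$$

This polynomial has degree at most $CN$ and coefficients of modulus at most $N^{CN}$. The measure $P_n(\xi^2)\beta-\beta_n$ is supported in $|\xi|>N$. Hence

$$
g_1=g-\sum_{\xi_n\le N}\phi_n\star P_n(\xi^2)\beta=g-T\alpha'\tag{3.5}
$$

lies in $\mathcal S_{\delta+2\epsilon}$ and vanishes for $|\xi|\le N/C$. Applying Lemma 3.1 to $\hat g_1$, we write

$$
\hat g_1=\sum_{\omega_k\le N}\psi_k\star\sigma_k+g_2,\qquad\operatorname{supp}\psi_k\subset[-\delta-4\epsilon,\delta+4\epsilon].\tag{3.6}
$$

Both of the next two lemmas start from (3.5) and (3.6). The first inverts $T$ on functions concentrated near one large Mellin frequency.

**Lemma 3.2.** *There is $R_0$ with the following property. Let $|R|\ge R_0$ and $M=\lceil|R|^{7/10}\rceil$. To each $g\in\mathcal S_\delta$ with $\|g\|_{R,5}<\infty$ one can assign linearly an $\alpha\in\mathcal A_{\delta+4\epsilon}$, with $\alpha_j=0$ for $j>2M$, such that*

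$$
\|\alpha_j\|_{R,2}\le|R|^{CM}\|g\|_{R,5},\qquad\|g-T\alpha\|_{R,2}\le e^{-M}\|g\|_{R,5}.
$$

*Proof.* Let $\|g\|_{R,5}=1$ and take $N=|R|^{3/5}$, so that $N\log|R|=o(M)$. For $x\ge0$ and large $|R|$,

$$
(1+x/|R|)^{4M}\le\exp\big(5M(x/|R|)^{4/5}\big)\le e^{x^{4/5}}.\tag{3.7}
$$

It follows that $|\Pi_m(\pm s)|\le(2|R|)^me^{|s-R|^{4/5}}$ for real $s$ and $m\le4M$. By (3.3) and Lemma 3.1,

$$
\|\alpha_j'\|_{R,5}+\|g_1\|_{R,4}+\|\psi_k\|_{-R,4}+\|g_2\|_{-R,4}\le|R|^{CN}.
$$

*Step 1: the remainder $g_2$ is small.* Both $g_2$ and $g_1$ vanish on $[-N/C,N/C]$, and $|g_2|\le|\hat g_1|$. Thus

$$
\|g_2\|_2\le(C/N)^M\|\partial^Mg_1\|_2\le(C/N)^{2M}\|\xi^M\partial^Mg_1\|_2\le(C|R|^{-1/5})^M|R|^{CN}.
$$

Since $\|g_2\|_{-R,2}^2\le\|g_2\|_2\|g_2\|_{-R,4}$, we obtain $\|g_2\|_{-R,2}=o(e^{-M})$.

*Step 2: isolating one node of $\hat\beta$.* For $\omega_k\le N$, put

$$
L_k(z)=(\omega_k^2z)^M\prod_{\omega_l\le2N,\ l\ne k}\frac{z-\omega_l^{-2}}{\omega_k^{-2}-\omega_l^{-2}}=\sum_{j=M}^mL_{kj}z^j .
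$$

The degree $m\le2M$ is independent of $k$, and $|L_{kj}|\le|R|^{CM}$. The product over $l$ is at most $N^{CN}$ in modulus for $0\le z\le1$. Therefore $L_k(\omega^{-2})\hat\beta=\sigma_k+E_k$, where $E_k^\flat$ has total variation at most

$$
N^{CN}\sum_{\omega_l>2N}(N/\omega_l)^{2M}\le|R|^{CN}4^{-M}.\tag{3.8}
$$

*Step 3: approximate division by $\Pi_{2m}$.* Let $\Gamma$ be the Taylor polynomial of degree $M-1$ of $1/\Pi_{2m}$ at $s=-R$, and put $z=(s+R)/|R|$. The zeros of $\Pi_{2m}$ are purely imaginary, so

$$
\Pi_{2m}(s)/\Pi_{2m}(-R)=\prod_{l=1}^{2m}(1-\theta_lz),\qquad|\theta_l|\le1 .
$$

The coefficients of this product have total modulus at most $2^{2m}$. The coefficient of $z^l$ in its reciprocal has modulus at most $\binom{2m+l-1}{l}\le2^{2m+l}$. Hence $1-\Gamma\Pi_{2m}$ is a polynomial in $z$ that is divisible by $z^M$, has degree at most $5M$, and has coefficients of total modulus at most $C^M$.

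For real $s$, let $x=|s+R|$. Using (3.7) and $x^M\le M^{5M/4}e^{x^{4/5}}$, we find

$$
|1-\Gamma\Pi_{2m}|(s)\le C^M|z|^M(1+|z|)^{4M}\le(C|R|^{-1/8})^Me^{2x^{4/5}}.
$$

Thus $\tilde\psi_k=(\Gamma\Pi_{2m})(D)\psi_k$ satisfies

$$
\|\tilde\psi_k-\psi_k\|_{-R,2}\le(C|R|^{-1/8})^M|R|^{CN}.\tag{3.9}
$$

*Step 4: conclusion.* For $M\le j\le m$, define $\alpha_j''$ by

$$
\check\alpha_j''=(-1)^j\sum_kL_{kj}\,(\Gamma\Pi_{2m}/\Pi_{2j})(D)\psi_k .
$$

The operator applied to $\psi_k$ is a polynomial in $D$, so it does not enlarge supports. Since $|\Pi_{2j}|\ge\frac12$ on $\mathbb R$, we have $\|\alpha''_j\|_{R,2}\le|R|^{CM}$.

By (3.2), $\widehat{T\alpha''}=\sum_k\tilde\psi_k\star(\sigma_k+E_k)$. With $\alpha=\alpha'+\alpha''$, the Fourier transform of $g-T\alpha$ is therefore

$$
g_2+\sum_k(\psi_k-\tilde\psi_k)\star\sigma_k-\sum_k\tilde\psi_k\star E_k .
$$

By Step 1, (3.9) and (3.8), each of the three terms is $o(e^{-M})$ in $\|\cdot\|_{-R,2}$. ∎

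The correction in Lemma 3.2 enlarges supports. The next lemma undoes this at the cost of finitely many derivatives and finitely many linear conditions.

**Lemma 3.3.** *Given $\delta,\Lambda>0$, there is an integer $p$ with the following property. Let $\mathcal Z$ be the space of $g\in\mathcal S_\delta$ with $\|g\|_{\mathcal Z}=\|(1+|D|)^pg\|_{0,1}<\infty$. On a closed subspace of finite codimension in $\mathcal Z$ there is a bounded linear map $g\mapsto\alpha\in\mathcal A_{\delta+4\epsilon}$ such that $g-T\alpha$ and its Fourier transform vanish on $(-\Lambda,\Lambda)$, and*

$$
\|(1+|D|)(g-T\alpha)\|_{0,1}\le C\|g\|_{\mathcal Z}.
$$

*Proof.* Use (3.5) and (3.6) with a fixed $N$, large compared with $\Lambda$. For $\omega_k\le N$, choose a polynomial $\tilde P_k$ with $\tilde P_k(\omega_l^2)=\delta_{kl}$ whenever $\omega_l\le N$. Let $m$ bound the degrees of these polynomials, and put

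$$
H(z)=z^{m+2}\prod_{\xi_n\le N}(z-\xi_n^2)^{2m+1},\qquad B_k=H(\xi^2)\tilde P_k(-\partial^2)\beta .
$$

The distribution $B_k$ is supported in $|\xi|>N$. Because $\xi^{2l}\partial^{2l}$ is a polynomial in $D$ and $\xi^jD=(D+ij)\xi^j$, it is a finite sum of terms $D^l(\xi^{2j}\beta)$ with $j\ge2$.

The transform $\hat B_k$ differs from $H(-\partial^2)\sigma_k$ by a distribution supported in $|\omega|>N$. Also $H(-\partial^2)\sigma_k=H_k(D)\sigma_k$ for a nonzero polynomial $H_k$, since the $D^l\delta_{\omega_k}$ span the distributions supported at $\omega_k$.

Require each $\psi_k$ to be orthogonal to the solutions of the formally adjoint equation $H_k(D)^*\phi=0$. These are finitely many continuous linear conditions on $g$. Under them, $H_k(D)\tilde\psi_k=\psi_k$ has a solution supported in $[-\delta-4\epsilon,\delta+4\epsilon]$, with $\|\tilde\psi_k\|_2\le C\|\psi_k\|_2$. The same bound holds in the weighted norms, because $|H_k(s)|$ is bounded below for large real $s$.

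Now subtract from $g_1$ the function whose Fourier transform is $\sum_k\tilde\psi_k\star\hat B_k$. That function is $T$ applied to a finite sequence, and it vanishes for $|\xi|\le N/C$. The subtraction cancels the sum in (3.6), and the terms it introduces there are supported in $|\omega|\ge N/C$. By (3.3), the whole construction loses only a fixed number of powers of $D$. ∎

### 3.3. The Fredholm Theorem

**Theorem 3.1.** *If $0<\delta<\delta'$, then $\mathcal X_\delta\cap T\mathcal A_{\delta'}$ has finite codimension in $\mathcal X_\delta$.*

*Proof.* Choose $\epsilon$ with $\delta+9\epsilon\le\delta'$. For $g\in\mathcal X_\delta$ and $R\in\mathbb Z$, let $g_R=\rho_R\star g\in\mathcal S_{\delta+\epsilon}$, where $\rho_R(r)=e^{iRr}\rho(r)/(2\pi\rho(0))$. Poisson summation gives $\sum_Rg_R=g$. The decay of $\hat\rho$ gives

$$
\|g_R\|_{R,5}\le Ce^{-|R|^{4/5}}\|g\|_{0,1}.
$$

For $|R|\ge R_0$, let $\alpha^R$ be the sequence that Lemma 3.2 assigns to $g_R$. We have $\|\phi\|_{0,1/2}\le e^{|R|^{4/5}/2}\|\phi\|_{R,2}$ and $M^{11/10}=o(|R|^{4/5})$. Hence

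$$
\|\alpha^R\|_{\mathcal A}\le Ce^{-|R|^{4/5}/4}\|g\|_{0,1},
$$

and $\alpha=\sum_{|R|\ge R_0}\alpha^R$ converges in $\mathcal A_{\delta+5\epsilon}$.

For every $p$ we also have $\|(1+|D|)^p\phi\|_{0,1}\le C_p(1+|R|)^pe^{|R|^{4/5}}\|\phi\|_{R,2}$. Applying this to $g_R-T\alpha^R$ when $|R|\ge R_0$, and to $g_R$ otherwise, gives

$$
\|(1+|D|)^p(g-T\alpha)\|_{0,1}\le C_p\sum_R(1+|R|)^pe^{-|R|^{7/10}}\|g\|_{0,1}\le C_p'\|g\|_{0,1}.
$$

Consecutive nodes have ratio tending to one. We may therefore choose $\Lambda$ so that

$$
\text{the $\delta$-neighborhoods of $\{\log\xi_n\}$ and of $\{\log\omega_k\}$ both contain }[\log\Lambda,\infty).\tag{3.10}
$$

Apply Lemma 3.3 to $g-T\alpha\in\mathcal S_{\delta+5\epsilon}$. On a closed subspace $\mathcal X^0\subset\mathcal X_\delta$ of finite codimension we obtain a linear operator $\mathcal R$ such that:

- $g-\mathcal Rg\in T\mathcal A_{\delta'}$;
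- $\mathcal Rg$ and its Fourier transform vanish on $(-\Lambda,\Lambda)$;
- $\|(1+|D|)\mathcal Rg\|_{0,1}\le C\|g\|_{0,1}$.

By (3.10), $\mathcal R$ maps into $\mathcal X_\delta$. If $f=\mathcal Rg$ and $\|g\|_{0,1}\le1$, then $\|f'\|_2\le\Lambda^{-1}\|\xi f'\|_2\le C$, and likewise $\|\xi f\|_2=\|\hat f'\|_2\le C$. These functions form a relatively compact set in $L^2$, by Rellich's theorem. The extra factor $1+|D|$ makes the set relatively compact in $\mathcal X_\delta$ as well.

So $I-\mathcal R:\mathcal X^0\to\mathcal X_\delta$ is a compact perturbation of the inclusion, and is Fredholm. Its range has finite codimension and lies in $T\mathcal A_{\delta'}$. ∎

## 4. Application to the Density Estimation Problem

### 4.1. The Identifiable Moments of the Diffusivity

For $0<a<b$, let

$$
\kappa=\#\{k\ge1:b\lambda_k\le a\lambda_{k+1}\}=\left\lfloor\frac{\sqrt b+\sqrt a}{2(\sqrt b-\sqrt a)}\right\rfloor .
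$$

The ratios $\lambda_{k+1}/\lambda_k$ decrease, so the indices counted are $1,\dots,\kappa$.

Write $K_\phi(t)=\int K(q_1t)\phi(q_1)\,dq_1$. Let $\mathcal M$ be the space of functions

$$
\sum_{j\ge1}t^jK_{\phi_j}(t),
$$

where the $\phi_j$ are supported in a common compact subset of $(a,b)$ and $\sum_j(j!)^p\|\phi_j\|_{C^p}<\infty$ for every $p$. This space is invariant under multiplication by $t$. It is also invariant under $t\partial_t$, because $t\partial_tK_\phi=-K_{(q_1\phi)'}$.

**Lemma 4.1.** *If $\phi\in\mathcal G(a,b)$ and $\int q_1^l\phi\,dq_1=0$ for $0\le l<\kappa$, then $K_\phi\in\mathcal M$.*

*Proof.* After rescaling $q_1$ and $t$, we may assume that $a=e^{-2\delta_0}$ and $b=e^{2\delta_0}$. Choose $\delta<\delta'<\delta_0$ with $\delta$ so close to $\delta_0$ that $\phi$ is supported in $(e^{-2\delta},e^{2\delta})$ and the intervals $I_k=[e^{-\delta}\omega_k,e^\delta\omega_k]$, $k>\kappa$, cover a half line without gaps. Each of $I_1,\dots,I_\kappa$ is disjoint from all the other $I_k$.

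*Step 1: from the comb to the heat kernel.* By Poisson summation, the even comb

$$
\beta=\sum_{l\in\mathbb Z}(-1)^l(\delta_{2l+2/3}+\delta_{2l-2/3})
$$

has transform $\hat\beta=\sqrt{\pi/2}\sum_{k\ge1}w_k(\delta_{\omega_k}+\delta_{-\omega_k})$, with $w_k$ and $\omega_k$ as in (2.2). For an even tempered distribution $S$, define

$$
WS(t)=(4\pi t)^{-1/2}\langle S,e^{-\xi^2/4t}\rangle=(2\pi)^{-1/2}\langle\hat S,e^{-\omega^2t}\rangle .\tag{4.1}
$$

Then $W\beta=K$, and

$$
WU_rS(t)=e^{-r/2}WS(e^{-2r}t),\qquad W\xi\partial_\xi=2t\partial_tW,\qquad W\xi^2=4t(t\partial_t+\tfrac12)W .
$$

In particular, $W(\alpha_0\star\beta)=K_\phi$ for $\alpha_0(r)=2e^{-3r/2}\phi(e^{-2r})$.

For a function $\alpha$ supported in $[-\delta',\delta']$ we have

$$
\alpha\star\xi^{2j}\beta=\xi^{2j}\big((e^{-2jr}\alpha)\star\beta\big),\qquad W\xi^{2j}=(4t)^j\prod_{l=0}^{j-1}(t\partial_t+l+\tfrac12)W.\tag{4.2}
$$

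Integrating by parts $j$ times and using (3.4), we obtain, for $j\ge1$,

$$
W(\alpha\star\xi^{2j}\beta)=t^jK_{\phi_j},\qquad\|\phi_j\|_{C^p}\le(C_pj)^{Cj}\|\alpha\|_{0,1/2}.\tag{4.3}
$$

It follows that $WT\mathcal A_{\delta'}\subset\mathcal M$.

*Step 2: multiplication by $t$.* Take $\Lambda$ as in (3.10). Let $\mathcal Y$ consist of the functions $g$ that vanish on $(-\Lambda,\Lambda)$ and satisfy $D^pg\in\mathcal X_\delta$ for every $p\ge0$. These are Schwartz functions, since $g$ and $\hat g$ vanish near $0$ and so have all their derivatives in $L^2$. Define

$$
\Theta g(\xi)=\frac\xi2\int_0^\xi g,\qquad\text{so that}\qquad\widehat{\Theta g}=\tfrac12(\hat g/\omega)',\qquad W\Theta g=tWg .
$$

The first formula preserves the support condition on $g$, and the second preserves that on $\hat g$. By the remark after (3.1), $\Theta\mathcal Y\subset\mathcal Y$.

Put $\mathbf m_l(g)=\big(\int_{I_k}\omega^{2l}\hat g\,d\omega\big)_{k\le\kappa}\in\mathbb C^\kappa$. Then $\mathbf m_0(\Theta g)=0$ and $\mathbf m_l(\Theta g)=-l\,\mathbf m_{l-1}(g)$ for $l\ge1$.

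For $g\in\mathcal Y$, the function $f=2(g/\xi)'$ satisfies $\Theta f=g$ and $\hat f=2\omega\int_0^\omega\hat g$. If $\mathbf m_0(g)=0$, then $\hat f$ vanishes between the $I_k$, and so $f\in\mathcal Y$. By induction,

$$
g\in\mathcal Y\ \text{ and }\ \mathbf m_l(g)=0\ \text{ for }0\le l<J\quad\Longrightarrow\quad g\in\Theta^J\mathcal Y.\tag{4.4}
$$

*Step 3: nilpotence.* By Theorem 3.1 and Step 1, the subspace $\mathcal Y_0=\{g\in\mathcal Y:Wg\in\mathcal M\}$ has finite codimension in $\mathcal Y$. It is invariant under $\Theta$ and $\xi\partial_\xi$, so both operators act on $\mathcal Y/\mathcal Y_0$.

We have $[\xi\partial_\xi,\Theta^n]=2n\Theta^n$. On a finite dimensional space, the map $X\mapsto[\xi\partial_\xi,X]$ has only finitely many eigenvalues. Hence some power of $\Theta$ is zero on the quotient. That is, $\Theta^J\mathcal Y\subset\mathcal Y_0$ for some $J\geq1$.

*Step 4: matching finitely many moments.* Let

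$$
H(z)=\prod_{\xi_n\le e^\delta\Lambda}(1-z/\xi_n^2),\qquad B=H(\xi^2)\beta .
$$

If $\alpha\in\mathcal G(-\delta,\delta)$, then $\alpha\star B\in\mathcal Y$. The support conditions hold by the choice of $H$. The norm bounds follow from (3.3), using $\alpha\star\beta=\xi^{-2}((e^{2r}\alpha)\star\xi^2\beta)$ for the constant term of $H$. A direct computation gives

$$
\mathbf m_l(\alpha\star B)=\mu_l(\alpha)\mathbf v_l,\qquad\mu_l(\alpha)=\int\alpha(r)e^{-(2l+1/2)r}dr,
$$

where the $k$th entry of $\mathbf v_l$ is $\sqrt{\pi/2}\,w_k\,[H(-\partial^2)\omega^{2l}]_{\omega=\omega_k}$. The bracket is a monic polynomial of degree $l$ in $\lambda_k$. So $\mathbf v_0,\dots,\mathbf v_{\kappa-1}$ is a basis of $\mathbb C^\kappa$. Also $\mu_l(\alpha_0)=\int q_1^l\phi\,dq_1$.

Consider $g=\sum_{j=0}^{J-1}\Theta^j(\alpha_j\star B)$, with $\alpha_1,\dots,\alpha_{J-1}\in\mathcal G(-\delta,\delta)$ to be chosen. For $l<J$,

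$$
\mathbf m_l(g)=\mu_l(\alpha_0)\mathbf v_l+\sum_{j=1}^l(-1)^j\frac{l!}{(l-j)!}\,\mu_{l-j}(\alpha_j)\mathbf v_{l-j}.
$$

The first term is zero for $l<\kappa$, and lies in the span of $\mathbf v_0,\dots,\mathbf v_{l-1}$ for $l\ge\kappa$. The finitely many numbers $\mu_{l-j}(\alpha_j)$ with $j\ge1$ can be prescribed freely, and each occurs for only one $l$. So we can arrange that $\mathbf m_l(g)=0$ for all $l<J$.

By (4.4) and Step 3, $Wg\in\mathcal M$. On the other hand, $H(0)=1$, (4.3) and $W\Theta=tW$ show that $Wg-K_\phi\in\mathcal M$. Hence $K_\phi\in\mathcal M$. ∎

**Theorem 4.1.** *Let $Q=[a,b]\times[c,d]$ be a rectangle.*

**A.** *For every real $\phi\in\mathcal G(a,b)$ with $\int q_1^l\phi\,dq_1=0$ for $0\le l<\kappa$, there is a real invisible function $h\in C^\infty$, with compact support in the interior of $Q$, such that $\int h(q_1,q_2)\,dq_2=\phi(q_1)$.*

**B.** *Suppose that*

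$$
d-c\le a\lambda_{k+1}-b\lambda_k\qquad\text{for }1\le k\le\kappa.\tag{4.5}
$$

*Then every invisible $h\in L^1(Q)$ satisfies $\int q_1^lh\,dq=0$ for $0\le l<\kappa$.*

*Proof.* **A.** By Lemma 4.1, $K_\phi=\sum_{j\ge1}t^jK_{\phi_j}$, and we may replace the $\phi_j$ by their real parts. Take a real $\varphi\in\mathcal G(c,d)$ with $\int\varphi=1$, and set

$$
h(q)=\phi(q_1)\varphi(q_2)-\sum_{j\ge1}\phi_j(q_1)\varphi^{(j)}(q_2).\tag{4.6}
$$

The series converges in every $C^p$, and its marginal in $q_1$ is $\phi$. Integration by parts in $q_2$ gives

$$
\int G(t;q)h(q)\,dq=\Big(K_\phi(t)-\sum_{j\ge1}t^jK_{\phi_j}(t)\Big)\int e^{-q_2t}\varphi(q_2)\,dq_2=0 .
$$

**B.** By (4.5), for $k\le\kappa$ the interior of $\ell_k(Q)$ meets no other $\ell_{k'}(Q)$. Lemma 2.1 then gives $(\ell_k)_*h=0$. So $\int(\lambda_kq_1+q_2)^lh\,dq=0$ for all $l$ and all $k\le\kappa$. For $l<\kappa$, these powers span the homogeneous polynomials of degree $l$. ∎

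**Corollary 4.1.** *Let $f_0\in C^\infty(Q)$ be a strictly positive density, and let $F\in C[a,b]$ be real.*

*If $F$ is not a polynomial of degree less than $\max(\kappa,1)$, there are strictly positive densities $f_1$, arbitrarily close to $f_0$ in $C^\infty(Q)$, that have the same mean output as $f_0$ for every input and satisfy*

$$
\Delta=\Big|\int F(q_1)(f_1-f_0)\,dq\Big|>0 .
$$

*For any inputs, sampling times and number of observations, every estimator of $\mathbb EF(q_1)$ is then in error by at least $\Delta/2$, with probability at least $1/2$, under one of $f_0,f_1$.*

*If $F$ is such a polynomial and (4.5) holds, then $\mathbb EF(q_1)$ is the same for all densities on $Q$ with the same mean output as $f_0$.*

*Proof.* Suppose that $\int F\phi=0$ for all $\phi\in\mathcal G(a,b)$ whose moments of order less than $\max(\kappa,1)$ vanish. By linear algebra and density, $F$ is then a polynomial of degree less than $\max(\kappa,1)$. Otherwise choose such a $\phi$ with $\int F\phi\ne0$, and let $f_1=f_0+\theta h$ with $h$ from Theorem 4.1A and $\theta\ne0$ small. The data have the same distribution under $f_0$ and $f_1$, and no number is within less than $\Delta/2$ of both expectations. The last assertion is Theorem 4.1B. ∎

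### 4.2. The Regularity Threshold for Identifiability

Let $\mathsf M=(\mathsf M_n)$ be a nondecreasing log-convex sequence with $\mathsf M_0=1$. The class $C^{\mathsf M}(Q)$ consists of the $f\in C^\infty(Q)$ whose derivatives of order $n$ are bounded by $C^{n+1}n!\,\mathsf M_n$ for some $C$. It is called quasianalytic if

$$
\sum_n\frac{\mathsf M_n}{(n+1)\mathsf M_{n+1}}=\infty.\tag{4.7}
$$

We use the Denjoy–Carleman theorem [7, Section 1.3] in the following form. If (4.7) holds, a member of the class whose Taylor series vanishes at a point of $Q$ is zero. If (4.7) fails, the class contains nonzero nonnegative functions with arbitrarily small compact support.

Let $\mathcal F_{\mathsf M}$ be the set of probability densities $f1_Q$, where $Q$ is any rectangle and $f\in C^{\mathsf M}(Q)$ is strictly positive.

**Lemma 4.2.** *Let $V\subset(0,\infty)\times\mathbb R$ be finite, and let $v\in V$ have the smallest first coordinate. For infinitely many $k$, the only pair $(k',v')$ with $v'\in V$ and $\ell_{k'}(v')=\ell_k(v)$ is $(k,v)$.*

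*Proof.* Put $n=2k-1$ and $n'=2k'-1$. The equality implies $n'=\varrho n+O(1/n)$, where $\varrho=(v_1/v_1')^{1/2}\le1$. If $\varrho=1$ and $k$ is large, then $k'=k$ and hence $v'=v$.

By Dirichlet's simultaneous approximation theorem, there is a sequence $k\to\infty$ along which $2(k-1)\varrho\to0$ modulo $1$ for each of the finitely many values $\varrho<1$. Along this sequence $\varrho n\to\varrho\ne0$ modulo $1$, so the equality eventually fails. ∎

**Theorem 4.2.** *If (4.7) holds, no two distinct members of $\mathcal F_{\mathsf M}$ differ by an invisible function. If (4.7) fails, every member of $\mathcal F_{\mathsf M}$ differs by an invisible function from another member with the same rectangle.*

*Proof.* Assume (4.7), and let $f1_Q-\tilde f1_{\tilde Q}$ be invisible. Extend $f$ and $\tilde f$ smoothly to the plane. The indicator of a rectangle is a.e. an alternating sum of the indicators of the quadrants $v+\mathbb R_+^2$ at its vertices. So the difference equals $\sum_{v\in V}f_v1_{v+\mathbb R_+^2}$, where $V$ is the set of vertices of both rectangles and each $f_v$ is $\pm f$, $\pm\tilde f$, or a sum of two such terms.

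The image of $f_v1_{v+\mathbb R^2_+}$ under $\ell_k$ has a density that vanishes to the left of $\ell_k(v)$. At $\ell_k(v)+z$, $z\ge0$, this density equals

$$
\frac1{\lambda_k}\int_0^zf_v\Big(v_1+\frac s{\lambda_k},\,v_2+z-s\Big)ds .
$$

It is smooth except at $\ell_k(v)$, where its derivative of order $n+1$ jumps by

$$
\sum_{i+j=n}\lambda_k^{-i-1}\partial_1^i\partial_2^jf_v(v).\tag{4.8}
$$

By Lemma 2.1, the locally finite sum of these densities, with the weights $w_k\neq0$, is zero. If $v$ has the smallest first coordinate in $V$, Lemma 4.2 shows that (4.8) vanishes for infinitely many $k$. Since (4.8) is a polynomial in $1/\lambda_k$, the whole Taylor series of $f_v$ at $v$ is zero. By positivity, such a $v$ must be a vertex of both rectangles.

The rectangles therefore have the same left side, and $f$ and $\tilde f$ have the same Taylor series at the lower left corner. By quasianalyticity, $f=\tilde f$ on $Q\cap\tilde Q$. One rectangle contains the other, and both densities are positive with mass one. Hence $Q=\tilde Q$.

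Now suppose that (4.7) fails, and fix $f1_Q\in\mathcal F_{\mathsf M}$. Theorem 4.1A gives a nonzero invisible $h$ with $\int h=0$, supported in the interior of $Q$. Let $\chi\ge0$ be of class $C^{\mathsf M}$, with integral one and support near $(1,0)$. The image of $\chi(s)h(q')\,ds\,dq'$ under $(s,q')\mapsto(s_1q_1',\,s_1q_2'+s_2)$ has the density

$$
h_\chi(q)=\int\chi\Big(\frac{q_1}{q_1'},\,q_2-\frac{q_1q_2'}{q_1'}\Big)h(q')\,\frac{dq'}{q_1'} .
$$

The argument of $\chi$ is linear in $q$, so $h_\chi$ is of class $C^{\mathsf M}$. It has integral zero, and it is invisible because

$$
G(t;s_1q_1',s_1q_2'+s_2)=e^{-s_2t}G(s_1t;q').
$$

As the support of $\chi$ shrinks, $h_\chi\to h$ weakly. So for suitable $\chi$, the function $h_\chi$ is nonzero and supported in $Q$. Then $(f+\theta h_\chi)1_Q\in\mathcal F_{\mathsf M}$ for small $\theta$. ∎

### 4.3. A Random Sensor Position

We now drop the elimination term and observe $x(t,\eta_0)$, as in the test problem of [10], but let $\eta_0$ be random. The impulse response is

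$$
G_0(t;q_1,\eta_0)=2\sum_{k\ge1}\sin\omega_k\,\sin(\omega_k\eta_0)\,e^{-q_1\lambda_kt}.
$$

**Theorem 4.3.** *Every nonempty open subset of $(0,\infty)\times(0,1)$ contains the support of a real $h\in C_c^\infty$ such that $\int h=0$, the marginal $\int h\,d\eta_0$ is not identically zero, and $\int G_0(t;\cdot)h=0$ for all $t>0$.*

*Proof.* By rescaling time, we may assume that the set contains a point $(1,\bar\eta)$. The odd comb $\beta=\sum_{k\ge1}\sin\omega_k\,(\delta_{\omega_k}-\delta_{-\omega_k})$ has as its Fourier transform a comb on the odd integers. So Theorem 3.1 applies, with small $\delta<\delta'$.

For $\alpha_1\in\mathcal G(-\delta,\delta)$ we have $\alpha_1\star\xi^2\beta\in\mathcal X_\delta$, by (3.3). These $\alpha_1$ form an infinite dimensional space. Hence there is a nonzero one with $\int e^{-3r/2}\alpha_1\,dr=0$ and $\alpha_1\star\xi^2\beta+T\alpha=0$ for some $\alpha\in\mathcal A_{\delta'}$. Put $\gamma_j=e^{-2(j+1)r}\alpha_{j+1}$ for $j\ge0$. Using the first identity in (4.2) and dividing by $\xi^2$, we obtain

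$$
\sum_{j\ge0}\xi^{2j}(\gamma_j\star\beta)=0 .
$$

Let $\varphi$ be a function of class $\mathcal G$ with integral one, supported near $\bar\eta$. Test the last identity against $e^{-\xi^2t}\int\varphi(z)\sin(\xi z)\,dz$. The sums converge absolutely, and integration by parts in $z$ gives

$$
\iint G_0(t;e^{2r},e^rz)\ e^{r/2}\sum_{j\ge0}(-1)^j\gamma_j(r)\varphi^{(2j)}(z)\,dr\,dz=0 .
$$

By (3.4), the series in the integrand converges in every $C^p$. The marginal in $r$ of the weight multiplying $G_0$ is $e^{-3r/2}\alpha_1$, which is nonzero and has integral zero. Change variables to $(q_1,\eta_0)=(e^{2r},e^rz)$ and take the real or the imaginary part. ∎

## 5. Examples

**Example 5.1 (The range $[2,4]$).** This is the support of the uniform distribution in Example 6.1 of [10]. Here $\kappa=2$, and (4.5) reads $d-c\le7\pi^2/2$. Under this condition the mean output determines $\mathbb Eq_1$. It does not determine the variance of $q_1$, however small $d-c>0$ may be.

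If instead $b/a>25/9$, then $\kappa\le1$. In that case no nonconstant continuous function of $q_1$ has an identifiable expectation among smooth densities. In particular, the mean diffusivity is not identifiable.

**Example 5.2 (Identifiable cases).** Suppose that $q_2$ is a known constant, and let $\mu\ne0$ be a difference of two distributions of $q_1$ on $[a,b]$. Let $s$ be the least point of its support. Near $\lambda_1s+q_2$, only the term $k=1$ contributes to $\nu$, so $\nu\ne0$. Thus the entire distribution of $q_1$ is identifiable. Corollary 4.1 shows that an arbitrarily narrow spread in $q_2$ reduces this to finitely many moments.

Finite populations remain identifiable when both parameters vary. Indeed, Lemma 4.2, applied to the support of a nonzero finitely supported $\mu$, produces an atom of $\nu$.

Nor does $G$ satisfy a nontrivial linear differential equation in $q$ with coefficients independent of $t$. At a fixed $q$, such an equation would read $\sum_kw_kP(-\lambda_kt,-t)e^{-\ell_k(q)t}=0$ for a polynomial $P$. Letting $t\to\infty$ shows successively that $P(-\lambda_kt,-t)\equiv0$ for every $k$, so $P=0$.

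**Example 5.3 (Truncated exponential families).** Take $\mathsf M_n=1$. Lemma 2.1 and Theorem 4.2 verify hypothesis (e) of [10] for the system (2.1), for every nonzero bounded input and every injectively parameterized family of positive analytic densities on rectangles. The endpoints of the rectangle may be among the unknowns. This covers the uniform and truncated bivariate normal families.

In contrast, the family $f_0+\theta h$, $|\theta|\le\theta_0$, of Corollary 4.1 is smooth, linear in $\theta$, and bounded above and away from zero. No estimator of $\theta$ is consistent on it.

**Example 5.4 (Credible bands).** The bands in [10] are computed from the distribution of $y(t;q)$. Suppose that two densities on $Q$ give the same distribution of $y(1;q)$ for every bounded input. The output is linear in the input, so by the Cramér–Wold theorem they give the same joint distribution of the outputs for a countable set of inputs that is dense in $C[0,1]$. These outputs determine $G(\cdot;q)$, and hence $q$ by Example 5.2. The two densities are therefore equal. It follows that $f_0$ and $f_1$ in Corollary 4.1, whose mean outputs always agree, have different output quantiles for some input.

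## 6. Concluding Remarks

For the system (2.1), the identifiability hypothesis of [10] extends from parametric families to positive quasianalytic densities on rectangles, and to no other Denjoy–Carleman class. Beyond that threshold, an estimate of the joint density, or of the higher moments of the diffusivity, cannot be made consistent by changing the input, the sampling or the discretization.

Several questions remain. The Fredholm argument gives no numerical value for the gap $\Delta$ in Corollary 4.1. When (4.5) fails, we have only an upper bound on the set of identifiable moments. The perturbations (4.6) in general make the two parameters dependent, and we have not determined what an independence assumption would restore. Finally, the construction uses an exact Poisson formula for the spectrum, and so it does not cover the Robin boundary condition of the biosensor model or layered media.

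## References

[1] L. Asserian, S. E. Luczak and I. G. Rosen, Prohorov metric-based nonparametric estimation of the distribution of random parameters in abstract parabolic systems with application to the transdermal transport of alcohol, arXiv:2304.11806.

[2] H. T. Banks, K. B. Flores, I. G. Rosen, E. M. Rutter, M. Sirlanci and W. C. Thompson, The Prohorov metric framework and aggregate data inverse problems for random PDEs, *Commun. Appl. Anal.* 22 (2018), 415–446.

[3] J.-F. Burnol, Two complete and minimal systems associated with the zeros of the Riemann zeta function, arXiv:math/0203120.

[4] C. I. Cârstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004.

[5] R. J. Duffin and H. F. Weinberger, Dualizing the Poisson summation formula, *Proc. Natl. Acad. Sci. USA* 88 (1991), 7348–7350.

[6] C. Gaillac and E. Gautier, Nonparametric classes for identification in random coefficients models when regressors have limited variation, arXiv:2105.11720.

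[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[8] D. Le, N. Bariletto, A. Rinaldo and N. Ho, Partial differential equation barriers to identifiability in infinite mixture models, arXiv:2608.08597.

[9] A. Rényi, On projections of probability distributions, *Acta Math. Acad. Sci. Hungar.* 3 (1952), 131–142.

[10] M. Sirlanci, S. E. Luczak and I. G. Rosen, Estimation of the distribution of random parameters in discrete time abstract parabolic systems with unbounded input and output: approximation and convergence, arXiv:1807.04904.

[11] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.

[12] S. Zeng, S. Waldherr, C. Ebenbauer and F. Allgöwer, Ensemble observability of linear systems, *IEEE Trans. Automat. Control* 61 (2016), 1452–1465.
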